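# On Scheduling Co-flows as a Concurrent Open Shop: The Exact Speedup Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for co-flow scheduling start from a relaxation to concurrent open shop, in which every port of the switch works through its load independently. When all co-flows are released together, a lemma of Ahmadi, Khuller, Purohit and Yang shows that a switch of speed 2 can keep up with this relaxation.

We prove that with release times the speed required is exactly 3. A combinatorial, polynomial time algorithm turns any schedule of the relaxation into a speed-3 switch schedule that delays no co-flow. It works online if the ports follow list policies, such as earliest deadline first. No speed below 3 suffices, even offline and with fractional rates. We also show that 3 is the least integer speed at which a deterministic online algorithm can meet all deadlines whenever a unit-speed switch could. Finally, the flow times of the relaxation can be matched within a constant factor at every speed above 2, and at no speed below 2.

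**Keywords:** Co-flow scheduling, Concurrent Open Shop, Speed augmentation

## 1 Introduction

A stage of a data-parallel computation typically ends only when all of its transfers have arrived. Chowdhury and Stoica [6] called such a group of transfers a *co-flow*. The standard model treats the network as a switch with $m$ input ports and $m$ output ports. Co-flow $j$ has an integer release time $r_j$ and must send $d^j_{io}$ unit *packets* from input $i$ to output $o$. The packets of one co-flow between one pair of ports form a *flow*. In each time slot $(t-1,t]$ the switch sends a matching. The completion time $C_j$ is the time at which the last packet of $j$ arrives, and its *flow time* is $C_j-r_j$.

A packet needs two ports at the same moment. If this requirement is dropped, each port becomes a separate machine and we obtain an instance of concurrent open shop. We call this instance *the relaxation*. It underlies the algorithms of [1,2,12].

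How much does the relaxation hide? Luo et al. [13] claimed that, without release times, the two problems are equivalent. Ahmadi et al. [2] gave a counterexample and proved that the loss is then at most a factor of 2. With release times, their bound on $C_j$ includes the latest release time and the total load of the co-flows ordered before $j$. Such a bound is adequate for total completion time. It gives no guarantee for deadlines or flow times, where a small co-flow that arrives late must still be served promptly.

In this paper we ask how fast a switch must be to finish *every* co-flow as early as the relaxation does. An answer applies to all objectives that are non-decreasing in the completion times.

### 1.1 Related Work

For total weighted completion time, Qiu, Stein and Zhong [14] gave the first constant approximation. Ahmadi et al. [2] obtained factors 4 and 5, without and with release times. Rohwedder and Schnaars [15] improved both, and Cherniavskii et al. [5] reached 2.77 and 3.17, using stable matchings to handle release times. Those results use no extra speed, and we do not improve their ratios.

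Jahanjou, Rajaraman and Stalfa [11] showed by LP rounding that packet deadlines feasible at unit speed can be met *offline* at speed 2. Dinitz and Moseley [8] gave an online $(2+\epsilon)$-speed, $O(1/\epsilon^2)$-competitive algorithm for the weighted flow time of individual flows.

The closest work is that of Chuang, Goel, McKeown and Prabhakar [7]; see also Stoica and Zhang [18]. They showed that a switch of speed 2 can emulate independent queues at its outputs, provided that each input receives at most one packet per slot. Co-flows violate this assumption, since they create queues on both sides. Our algorithm builds on their stable matching scheme, and our *depth* and *credit* are versions of their input thread and output cushion. The new ingredient is a rule for sharing a port between the packets it serves first and those it serves second.

### 1.2 Our Contributions

The relaxation always runs at unit speed. An online *list policy* keeps a list at each port, inserts arriving work anywhere, never reorders existing work, and serves from the front. Examples are fixed priorities, earliest deadline first (EDF), first in first out (FIFO), and shortest remaining processing time (SRPT). A *fluid* schedule may split packets and use fractional rates.

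**Theorem 1.** *A deterministic, combinatorial, polynomial time algorithm converts any schedule of the relaxation, with arbitrary release times, into a speed-3 switch schedule in which no co-flow finishes later. If the relaxation is scheduled by a list policy, the same guarantee is achieved online.*

**Theorem 2.** *For every $s<3$ there is an instance and a schedule of its relaxation such that every fluid schedule of speed $s$ finishes some co-flow later.*

Thus 3 is the answer both online and offline, and both for matchings and for fractional rates. The next theorem compares with a true unit-speed switch.

**Theorem 3.** *Suppose co-flows arrive online with deadlines, and a unit-speed switch that knew the future could meet them all. A deterministic online algorithm meets all deadlines at speed 3. No deterministic online algorithm can guarantee this at speed 2, even with a fluid schedule.*

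To our knowledge, no constant speed was previously known to suffice for this problem with unrestricted arrivals. If flow times may grow by a constant factor, the threshold drops from 3 to 2.

**Theorem 4.**

*(a) For $s>2$, any schedule of the relaxation can be converted into a speed-$s$ schedule that multiplies each flow time by at most $s/(s-2)$. The conversion is online and applies to any online algorithm for the relaxation.*

*(b) For $s<2$, the ratio between the optimal total weighted flow time of a fluid speed-$s$ schedule and that of the relaxation is unbounded.*

We leave open the speeds strictly between 2 and 3 in Theorem 3, and the case $s=2$ of Theorem 4.

### 1.3 Connection to Concurrent Open Shop

In the relaxation, each port is a machine that processes one of its released packets per slot, with no restriction on preempting co-flows. We say that the port *stamps* that packet. A packet is complete once both of its ports have stamped it, possibly in different slots.

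Every unit-speed switch schedule is a schedule of the relaxation. Theorem 1 therefore turns an $\alpha$-approximation for preemptive concurrent open shop into a 3-speed $\alpha$-approximation for co-flows, for any non-decreasing objective. It also transfers online results from a single machine.

**Corollary 1.** *At speed 3 there are online algorithms that, compared with a unit-speed optimum,*

- *are 1-competitive for maximum flow time;*
- *are $k$-competitive for total flow time, if each co-flow uses at most $k$ ports.*

*Proof.* Apply Theorem 1 with FIFO and SRPT respectively. On one machine these policies are optimal for the two objectives (see [10,16]), which gives the first claim. For the second, bound the flow time of a co-flow by the sum of its flow times at its ports. The single-port optima sum to at most $k$ times the switch optimum. ∎

## 2 Preliminaries

We view packets as edges of a bipartite multigraph on the ports. A switch of *speed $s$* sends its $k$th matching during $((k-1)/s,\,k/s]$, using packets released by time $(k-1)/s$. A fluid schedule of speed $s$ sends released data at any rates that total at most $s$ at each port. Every speed-$s$ schedule is also fluid. The *window* of a packet or flow is the interval from its release time to its deadline.

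### 2.1 Scheduling a Set of Packets

We use König's edge coloring theorem in the following form.

**Lemma 1 ([14]).** *A bipartite multigraph of maximum degree $\Delta$ can be split into $\Delta$ matchings. This takes polynomial time even when multiplicities are written in binary.*

### 2.2 Stable Sets of Packets

Consider a bipartite multigraph in which each vertex $p$ has a positive integer quota $q(p)$ and a strict order on its edges. An edge set $X$ is *stable* if:

- at most $q(p)$ of its edges meet each vertex $p$;
- every edge $e\notin X$ has an endpoint $p$ that meets $q(p)$ edges of $X$, all ranked ahead of $e$.

A *bundle* is a set of parallel edges that are consecutive, and in the same order, at both endpoints.

**Lemma 2 ([9,3]).** *A stable set exists. If the edges are given as bundles, one that takes an initial part of each bundle can be found in time polynomial in the number of bundles and the bit length of the input.*

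Appendix A includes a proof that covers parallel bundles.

## 3 High Level Ideas

The natural approach is to order the co-flows and let earlier ones take precedence, as in [1,2]. This fails at every speed $s$. Consider the following three co-flows, in this order.

1. At time 0, co-flow 1 sends $sN$ packets to each of the outputs $v_1,\dots,v_N$, from distinct inputs.
2. At time 0, co-flow 2 sends one packet from another input $u$ to each $v_i$.
3. At time $N$, co-flow 3 sends one packet from $u$ to an unused output.

In the relaxation, $u$ is done with co-flow 2 at time $N$, so co-flow 3 has flow time 1. On the switch, co-flow 2 is blocked until time $N$ and then occupies $u$ for time $N/s$. Co-flow 3 needed to overtake it.

We therefore simulate the relaxation and aim to send each packet between its two stamps. The first stamp acts as an arrival, and the second as a deadline. Following [7], the port of the first stamp keeps the packet in a stack, and the other port keeps it in a queue. Speed 2 would handle the packets stamped first at an input, and another 2 would handle those stamped first at an output.

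To reduce this total from 4 to 3, observe that a port issues only one stamp per slot. A first stamp burdens only its stack, and a second stamp burdens only its queue. We give the stack and the queue one unit of capacity each, and give the third unit to whichever the stamp burdens.

## 4 Algorithm for Co-flow Scheduling with Release Times

### 4.1 Stacks and Queues

Assume that the relaxation follows a list policy. The list of port $p$ holds the released packets that $p$ has not yet stamped. It includes packets that the real switch has already sent.

We divide time into *rounds* $(t,t+L]$ of integer length, with no release strictly inside a round. Online, we take $L=1$. In a round, port $p$ stamps the set $P_p$ of the first $L$ packets on its list, or the whole list if it is shorter. A packet of $P_p$ is:

- *direct* if its other port stamps it in the same round;
- *due* at $p$ if its other port stamped it in an earlier round;
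- *new* at $p$ otherwise.

Let $z_p$, $b_p$ and $a_p$ count these three kinds. Then

$$a_p+b_p+z_p\le L. \tag{1}$$

When a packet is new at $u$, we call $u$ its *tail* and its other port $v$ its *head*. Direct packets have neither. From then until it is sent, the packet belongs to the stack $S_u$ and the queue $Q_v$. New packets go on top of the stack. The queue is ordered as in the list of $v$.

### 4.2 Algorithm for One Round

**Algorithm 1: Scheduling the round $(t,t+L]$**

1. Insert the packets released at time $t$ into the lists, and determine the sets $P_p$.
2. Put every new packet on top of the stack of its tail and into the queue of its head.
3. Form a bipartite multigraph with the stacks on one side, the queues on the other, and one edge for each packet they hold. Give $S_p$ quota $L+a_p$ and $Q_p$ quota $L+b_p$. Find a stable set $X$, where each stack ranks its packets from the top and each queue from the front.
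4. Send $X$ and all direct packets using Lemma 1. Remove $X$ from the stacks and queues.
5. Remove $P_p$ from the list of each port $p$.

### 4.3 Analysis

**Lemma 3.** *Step 4 can be carried out within the round at speed 3.*

*Proof.* By (1), port $p$ meets at most $(L+a_p)+(L+b_p)+z_p\le 3L$ of the packets being sent. Apply Lemma 1. ∎

For an unsent packet $e$ with tail $u$ and head $v$, define two quantities:

- $\mathrm{depth}(e)$ is the number of packets above $e$ in $S_u$;
- $\mathrm{credit}(e)$ is the number of already sent packets with head $v$ that precede $e$ on the list of $v$.

**Lemma 4.** *At the end of every round, each packet with two stamps has been sent, and each unsent packet $e$ with one stamp satisfies $\mathrm{depth}(e)\le \mathrm{credit}(e)$.*

*Proof.* We use induction on the rounds. Step 1 changes no depth or credit. Let $e$ be a packet that is in a stack after Step 2, with tail $u$ and head $v$. At that point

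$$\mathrm{credit}(e)-\mathrm{depth}(e)\ge -a_u .$$

For an old packet, this follows from the induction hypothesis, since only $a_u$ packets were added to $S_u$. For a new packet, the depth is less than $a_u$ and the credit is non-negative.

Suppose that $e\notin X$. Step 4 never raises a depth or lowers a credit. By stability, at least one of the following holds.

- $X$ contains $L+a_u$ packets above $e$ in $S_u$, and the depth falls by that amount.
- $X$ contains $L+b_v$ packets ahead of $e$ in $Q_v$, and the credit rises by that amount.

Since $L\ge b_v$ and $L\ge a_u$, after Step 4 we have

$$\mathrm{credit}(e)-\mathrm{depth}(e)\ \ge\ \min\{L,\ L+b_v-a_u\}\ \ge\ b_v. \tag{2}$$

The packets of $P_v$ with head $v$ are exactly the $b_v$ packets due at $v$. If $e$ were one of them, every packet before $e$ on the list would also be in $P_v$. Then $\mathrm{credit}(e)\le b_v-1$, contradicting (2). So $e$ does not receive its second stamp in this round. Step 5 lowers its credit by at most $b_v$, and (2) gives the required inequality.

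Finally, a packet whose second stamp comes in this round is either direct or due. Direct packets are sent in Step 4. We have just shown that a due packet not sent earlier belongs to $X$. ∎

**Proof of Theorem 1.** For the online statement, take $L=1$ and apply Lemmas 3 and 4.

For the offline statement, order the co-flows by their completion times in the given schedule, and use this order at every port. This is EDF with those completion times as deadlines. EDF meets all deadlines on a machine whenever any preemptive schedule does [10], so no co-flow is delayed.

End a round at each release time and at each completion time of this list schedule. There are at most $2n$ rounds for $n$ co-flows. By Lemma 4, each co-flow has been sent by the round boundary at which it completes in the list schedule. Appendix A shows that each round takes polynomial time. ∎

*Remark.* The graph in Step 3 is bipartite even if the network is not. On an arbitrary multigraph, with $L=1$, each slot sends a subgraph of maximum degree 3. Shannon's theorem [17] splits it into four matchings, so speed 4 suffices there.

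## 5 Lower Bounds

### 5.1 Speed Three Is Necessary

The construction is modeled on the extremal example for the uncentered Hardy–Littlewood maximal inequality. We assign each port an interval of time, and force three times as much data into these intervals as their total length.

**Proof of Theorem 2.** Fix $N\ge3$ and let $T=N^2$. A *block* is an interval $(i,j]$ with integers $0\le i<j\le T$ and $j-i\le N$. Each block is owned by one input port and one output port. Every co-flow is a single packet, of one of two kinds.

- *Local packets.* For each port and each slot of its block, a packet joins the port to a private partner. Its window is that slot.
- *Shared packets.* For adjacent blocks $(i,j]$ and $(j,k]$, a packet joins the input of each block to the output of the other. Both packets have window $(i,k]$.

The relaxation meets all deadlines. The port that owns $(i,j]$ stamps its local packets in their own slots. It stamps the packet shared with $(j,k]$ in slot $k$, and the packet shared with $(h,i]$ in slot $h+1$. These slots are distinct and lie in the respective windows.

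Let $\Lambda\le TN(N+1)$ be the sum of the block lengths over all owning ports. There are $\Lambda$ local packets. Each $j$ with $N\le j\le T-N$ separates $N^2$ pairs of adjacent blocks, so there are at least $2N^2(T-2N)$ shared packets.

At every moment of its window, a packet has an endpoint whose block contains that moment. Hence all data sent on time passes through some port during that port's block. A fluid schedule of speed $s$ can send at most $s\Lambda$ such data. If it meets all deadlines, then

$$s\ \ge\ 1+\frac{2N^2(T-2N)}{TN(N+1)}\ =\ 3-\frac{6}{N+1}.$$

This fails for large $N$. ∎

### 5.2 Online Deadlines

The positive part of Theorem 3 follows from Theorem 1 with EDF at every port. If a unit-speed switch can meet all deadlines, then each port can meet them separately, and so EDF does.

*Proof sketch for the negative part.* The adversary offers flows to many ports and then picks the port that the algorithm has neglected most. The offline schedule served exactly that port in advance. Iterating this creates a backlog that consumes almost one of the algorithm's two units of speed. A further two-stage choice pushes the backlog beyond one unit. The full proof is in Appendix B.

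## 6 Flow Times at Speeds Below Three

**Proof of Theorem 4(a).** Simulate the relaxation. A packet becomes *eligible* at the start of the slot of its last stamp. Each port ranks its eligible unsent packets by the time at which it stamped them, latest first. In every step, the switch sends a stable set with all quotas equal to 1.

Consider a packet $e$ released at $r$ and stamped in slots $\sigma_1\le\sigma_2$. Put $F=\sigma_2-r$ and $x=(F+1)/(s-2)$. Suppose that $e$ is unsent at time $\sigma_2-1+x$.

More than $sx-2$ complete steps lie in $[\sigma_2-1,\sigma_2-1+x]$. Each sends a different packet that is ranked ahead of $e$ at one of its two ports. That port stamped this packet after $e$, in a slot smaller than $\sigma_2+x$. One port has fewer than $x$ such slots. The other has fewer than $x+\sigma_2-\sigma_1\le x+F-1$. Thus $sx-2<2x+F-1$, contradicting the choice of $x$.

So $e$ arrives within time $F-1+x\le sF/(s-2)$ of its release. Since $F$ is at most the flow time of its co-flow in the relaxation, the claim follows. ∎

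*Proof sketch for Theorem 4(b).* We replace the blocks of Section 5.1 by sets of slots defined by random walks over many time scales. This makes the counting argument insensitive to stretching the windows. The full proof is in Appendix C.

## A Running Time

### A.1 Proof of Lemma 2

This is the standard augmenting method for stable allocations. Treat each bundle as one edge $e$ of capacity $c_e$, and let $x_e$, initially 0, be the number of its packets chosen. A vertex is *full* if its quota is reached. An edge is *closed* if its right endpoint is full and ranks no edge with positive $x$ below it.

Each left vertex points to its best edge that is neither closed nor at capacity, if there is one. Each full right vertex points to its worst edge with positive $x$, which is closed.

While some non-full left vertex has a pointer, follow pointers from it until they stop or enter a cycle. Along this path, or along the cycle alone, raise $x$ on the left pointers and lower it on the right pointers by the largest feasible amount.

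Full right vertices stay full, and their worst positive edges only improve. Hence closed edges stay closed and are never raised. A left vertex loses load only when it has no pointer, and it never regains one. Each iteration fills an edge, empties a closed edge, or fills an end of the path. Each such event occurs at most once per edge or vertex, so there are linearly many iterations.

At termination, choose the first $x_e$ packets of each bundle. Suppose $x_e<c_e$. If $e$ is closed, its right endpoint certifies stability. Otherwise $e$ was never closed or at capacity. Its left endpoint then has a pointer, so it is full, and it never raised an edge ranked below $e$. ∎

### A.2 Implementing Algorithm 1

Number the packets of each flow, and keep them consecutive and in this order on both lists. Each port then stamps an initial part of each flow, so two counters per flow describe the list schedule. They can be updated for a whole round in polynomial time.

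In one round, the new packets of a flow form a range of consecutive numbers with a common tail. We push this range onto the stack with its lowest number on top. It is then a bundle, and it remains one when an initial part is sent. There is at most one bundle per flow and round. With at most $2n$ rounds, Lemmas 1 and 2 give polynomial running time.

## B Speed Two Fails Online

Suppose that a deterministic online fluid algorithm of speed 2 meets all deadlines on every instance feasible at unit speed. We construct an adversary that repeatedly selects from a pool of ports, in the spirit of [4]. Each co-flow is a single flow. The adversary uses a bounded number of ports and finitely many rational times and sizes, all fixed in advance. Shifting and scaling makes these non-negative integers.

We certify feasibility by a *witness*. This is a partition of the flows into batches, each assigned an interval inside the windows of its flows. The load of a batch on any port must be at most the length of its interval. Batches that share a port must have disjoint intervals. By Lemma 1, a witness gives a unit-speed schedule.

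Our witnesses exist whichever ports the adversary selects. The algorithm must therefore meet every deadline below.

A *filler* at port $u$ for an interval $J$ is a flow of size $|J|$ between $u$ and a fresh port, with window $J$. Call $x\in[0,1)$ *attainable* if the following holds for every rational interval $(\tau,t]$ and either side of the switch. Using only fresh ports and releases before $\tau$, the adversary can name at time $\tau$ a port $u$ on that side such that:

1. the algorithm has at least $x(t-\tau)$ unsent data at $u$ that is due by time $t$;
2. the flows used have a witness that leaves $u$ idle after $\tau$.

Clearly 0 is attainable. Such strategies can run concurrently on disjoint sets of ports.

**Spreading.** Let $x$ be attainable, and let $V$ be a set of ports on one side that is known at time $\tau$. Suppose $\tau+\eta\le t$ and $\eta|V|\le a$. To *spread over $V$ at time $\tau$*, obtain a port $u$ as above on the other side, and give it a filler for $(\tau+\eta,t]$. At time $\tau$, release a flow of size $\eta$ between $u$ and each port of $V$, with deadline $t+a$.

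By time $t$, the amount of these last flows that the algorithm can send is at most

$$2(t-\tau)-x(t-\tau)-(t-\tau-\eta)=(1-x)(t-\tau)+\eta. \tag{3}$$

A witness can send any one of them in $(\tau,\tau+\eta]$ and then send the filler. The others load $u$ by at most $a$, and $u$ is free in $(t,t+a]$.

**Lemma 5.** *Every $x\in[0,1)$ is attainable.*

*Proof.* Suppose that $1-\kappa$ is attainable, and consider an interval $(t,t+a]$. Let $V$ consist of $g$ fresh ports and put $\eta=a/g$. Spread over $V$ at each time $t-i\eta$, for $i=1,\dots,g$.

Each port of $V$ receives demand $a$. By (3), at most $\kappa a(g+1)/2+a$ of the total is sent by time $t$. The port $v$ with the most unsent data therefore has at least

$$a\left(1-\frac{\kappa(g+1)}{2g}-\frac1g\right).$$

For large $g$, this is at least $a(1-3\kappa/4)$.

The witness sends the flows of $v$ in the disjoint intervals $(t-i\eta,\,t-(i-1)\eta]$. It sends all other spread flows as one batch in $(t,t+a]$, leaving $v$ idle after $t$. So $1-3\kappa/4$ is attainable. Iterate, starting from $\kappa=1$. ∎

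Now put $a=72$ and $g=32a$. The final instance has three parts.

**Groups.** Create $g$ disjoint groups. A group has an input $p$ and outputs $u_1,u_2,u_3$. Each $u_i$ also has $a$ inputs of its own, called *candidates*.

- At time $-5/2$, release a flow of size 1 from each candidate to its output, with deadline $a$.
- At time $-3/2$, release a flow of size $1/2$ from $p$ to each $u_i$, with deadline 0.

By time $-1$, port $p$ has sent at most 1 unit. Select an output $u$ that still awaits at least $1/6$ from $p$. This output has received at most 3 units, so one of its candidates has sent at most $3/a=1/24$. *Mark* that candidate, and give $u$ a filler for $(-1,0]$.

During $(-1,0]$, port $u$ has capacity at most $2-1-1/6=5/6$ left for the marked candidate. At time 0, that candidate therefore has at least $1-1/24-5/6=1/8$ of its group flow unsent.

**Spreads.** Let $V$ be the set of all $3ag$ candidates, and let $V^*$ be the $g$ marked ones. Put $\eta=a/|V|$ and $t=0$. By Lemma 5, choose an attainable $x$ with $(1-x)(a+2)\le\eta$.

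Divide the intervals $(-a-3/2,\,-5/2]$ and $(-1,0]$ into pieces of length $\eta$. At the start of each piece of the first interval, spread over $V$. At the start of each piece of the second, spread over $V^*$.

Each marked port receives demand $a$ from these $a/\eta$ spreads. By (3), each spread contributes at most $2\eta$ to the data sent by time 0, for a total of $2a$. Hence some marked port $v$ has at least $a-2a/g=a-1/16$ of its spread flows unsent at time 0.

**The last flow.** Give $v$ a filler for $(0,a]$. In that interval, $v$ must send at least

$$(a-1/16)+1/8+a>2a,$$

so the algorithm misses a deadline.

It remains to exhibit a witness.

- In each group, send the marked candidate's flow in $(-5/2,-3/2]$ and the flow from $p$ to $u$ in $(-3/2,-1]$. Send the other two flows of $p$ and the filler at $u$ in $(-1,0]$.
- In each spread, send the flow of $v$ in the corresponding piece, and then the filler. Use the witness supplied by Lemma 5 for the flows that prepared the spreading port.
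- Send all remaining flows as one batch in $(0,a]$.

In the last batch, an unmarked candidate has load $(a-1)+1=a$. Every marked candidate other than $v$ has load $a$, and $v$ carries only its filler. Every other port has load at most $a$. The instance is thus feasible at unit speed, which completes the proof of Theorem 3. ∎

## C Proof of Theorem 4(b)

Fix $s<2$ and an integer $\rho\ge1$. We construct single-packet co-flows with windows $(r_e,r_e+\ell_e]$ that the relaxation can respect. We show that every fluid speed-$s$ schedule leaves a $\delta$ fraction of them unfinished at time $r_e+\rho\ell_e$, where $\delta>0$ depends only on $s$.

This suffices. Give packet $e$ weight $1/\ell_e$. If there are $P$ packets, the relaxation costs at most $P$, while the switch costs at least $\delta\rho P$. As $\rho$ is arbitrary, the ratio is unbounded.

The construction follows the extremal example for Doob's maximal inequality. Choose an odd $N\ge3$ with $2N/(N+1)>s$, a large integer $D$, and a large even integer $R$.

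**Time.** Let $T=R^{D+1}$. For $0\le i\le D$, divide $(0,T]$ into *level-$i$ cells* of length $R^{D+1-i}$. Give the $R$ children of each cell the signs $+1$ and $-1$ alternately, and group them into $R/2$ consecutive *pairs*. Let $\varepsilon_i(t)$ be the sign of the level-$i$ cell containing slot $t$. For a uniformly random slot, $\varepsilon_1,\dots,\varepsilon_D$ are independent and uniform.

**Ports.** Each side of the switch has a *main port* $(h,\xi)$ for every $0\le h<D$ and $\xi\in\{\pm1\}^D$. For a main port and a slot $t$, define a walk by

$$W_h=1,\qquad W_i=W_{i-1}+\xi_i\varepsilon_i(t)\quad(h<i\le D),$$

frozen as soon as it reaches 0 or $N$. The slot is *busy* for the port if $W_D>0$, and *free* otherwise. A free slot has *type* $(k,i)$ if the maximum of the walk is $k$ and is first attained at level $i$.

Let $\alpha_k(i)$ be the probability that a simple random walk from 1 reaches $k$ within $i$ steps without visiting 0. Let $\beta_k(d)$ be the probability that a walk from $k$ reaches 0 within $d$ steps without visiting $k+1$. By the gambler's ruin formula, these tend to $1/k$ and $1/(k+1)$ respectively. Put $\pi_k(i)=\alpha_k(i)\,\beta_k(D-i)$.

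Fix a level $i<D$, a pair $J$ of children of a level-$i$ cell, and a suffix $\zeta=(\xi_{i+1},\dots,\xi_D)$. Consider the combinations of a slot in $J$ with a main port that lies on a given side and has suffix $\zeta$. The number in which the slot is free of type $(k,i)$ is exactly

$$2^i\,|J|\,\pi_k(i). \tag{4}$$

Indeed, for each $h\le i$, the $2^i$ prefixes of $\xi$ make the steps up to level $i$ uniformly random. Summing the probability of first reaching $k$ at step $i-h$ over all $h\le i$ gives $\alpha_k(i)$. The choice of a slot in $J$ makes the later steps uniformly random.

**Packets.** There are again two kinds.

- *Local packets.* Take a main port and a busy slot that is not among the last $\rho-1$ slots of its level-$D$ cell. Add a packet to a private partner, whose window is that slot.
- *Shared packets.* Take $i$, $J$ and $\zeta$ as above, where $J$ is not among the last $\rho-1$ pairs of its cell. For each side and each $k$ with $N/2<k<N$, take the combinations of type $(k,i)$ and suffix $\zeta$ on that side. Match as many as possible with the combinations of type $(N-k,i)$ and suffix $-\zeta$ on the other side. For each match, add a packet between the two ports with window $J$.

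Each combination of a port and a slot is used for at most one packet. The relaxation stamps that packet in that slot, and so respects all windows.

**Stretched windows.** We claim that throughout $(r_e,r_e+\rho\ell_e]$, packet $e$ has an endpoint for which the current slot is busy. For a local packet, this interval stays inside a level-$D$ cell, all of whose slots are busy for its main port.

For a shared packet, the interval stays inside the level-$i$ cell containing $J$. On that cell, the walks of its two ports equal $k$ and $N-k$ at level $i$, and their later steps are opposite. They therefore sum to $N$ at level $D$, and at least one is positive.

Let $\Lambda$ be the number of combinations of a main port and a busy slot. By the claim, a fluid speed-$s$ schedule finishes at most $s\Lambda$ packets within their stretched windows.

**Counting.** Let $Z=2D\,2^DT$ be the number of combinations of a main port and a slot. Let $R\to\infty$ and then $D\to\infty$.

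A walk from 1 reaches $N$ before 0 with probability $1/N$. Hence $\Lambda/Z\to1/N$, and the number of local packets divided by $Z$ has the same limit. By (4), the number of shared packets divided by $Z$ tends to

$$\lim_{D\to\infty}\frac1D\sum_{i<D}\ \sum_{N/2<k<N}\min\{\pi_k(i),\pi_{N-k}(i)\}=\sum_{k=(N+1)/2}^{N-1}\frac1{k(k+1)}=\frac2{N+1}-\frac1N .$$

Thus $P/\Lambda\to 2N/(N+1)>s$, and this limit does not depend on $\rho$. For suitable $D$ and $R$ we therefore have $s\Lambda\le(1-\delta)P$, with $\delta>0$ depending only on $s$. ∎
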